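# Negative Bribery with Forbidden Ballots in Voting with CP-Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorn and Krüger showed that negative bribery for sequential majority voting with CP-nets is solvable in polynomial time if voters are unweighted and each flipped cp-statement is paid for separately. Their briber has to avoid a single ballot, the one for his preferred candidate. We ask what happens in the same setting if he has to avoid an explicit list of ballots. For a list common to all voters, the problem is NP-complete, but fixed-parameter tractable in the length of the list. For individual lists, it is in P with two ballots per voter and NP-complete with three. Individual lists of any length are tractable if no two ballots on a list differ in exactly one issue. This follows from a polynomial-time algorithm for minimum-cost graph factors under Feder's co-independent constraints, given by lists of forbidden configurations.

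## 1 Introduction

Our starting point is the work of Dorn and Krüger [6] on bribery in elections over several binary issues. In their model, which is due to Mattei et al. [18], the voters express conditional preferences by CP-nets [4], and a briber pays for changes to these nets. Under the rule Sequential Majority ($SM$), the issues are decided one after another, so each voter casts a sequence of binary votes. We call this sequence his *ballot*.

Faliszewski et al. [11] introduced *negative* bribery to describe a briber who does not want to attract attention: he may not buy votes for his preferred candidate $p$. Dorn and Krüger carried this notion over to CP-nets. For $SM$ with unweighted voters, they obtained tractability for the cost schemes $C_{\rm flip}$, $C_{\rm level}$, and $C_{\rm any}$, which charge for each flip. They also proved NP-completeness for weighted voters and for one flat price per voter.

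Under $SM$, however, the negative condition excludes only one of the $2^m$ ballots over $m$ issues. Other ballots may be just as conspicuous, for instance those that nearly agree with $p$, or those that a particular voter could not plausibly cast. This suggests a question which, to our knowledge, has not been studied:

> How many ballots can be forbidden before bribery becomes hard?

We answer it for unweighted voters and the three cost schemes above, with explicit *blacklists* of ballots.

- If every voter has his own blacklist, two ballots per voter are tractable and three are NP-complete (Theorems 9 and 10).
- If all voters share a blacklist of $f$ ballots, no constant $f$ makes the problem hard. It is fixed-parameter tractable in $f$ (Theorem 12), and NP-complete for unbounded $f$ (Corollary 11).
- Length alone does not cause hardness. Call a list *stable* if no two of its members differ in exactly one position. Stable individual blacklists of any length are tractable (Theorem 9).

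The algorithms allow arbitrary costs encoded in binary. The hardness results use voter cost factors 1 and 2.

The result on stable lists rests on a theorem about graph factors (Theorem 3), which has several predecessors. Complements of stable lists are the *co-independent* relations of Feder [12], who solved the feasibility problem for such constraints when every variable occurs in at most two of them. Kazda et al. [15] treat a larger class of Δ-matroid constraints, without costs and with the *allowed* configurations listed. Costs have been handled for constraints on vertex degrees by Dudycz and Paluch [8], Kobayashi [16], and Shao and Živný [20]; see also [21]. A single list of forbidden solutions is handled by Lawler [17] and Angulo et al. [2].

Theorem 3 allows arbitrary costs together with a separate stable list at every vertex. The constraints need not be symmetric and may allow exponentially many configurations. They include the degree constraints $\{0,1,3\}$ and $\{0,2,3\}$ on three edges, which no matching gadget realizes [20].

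Section 2 describes the model and the tools we use. Section 3 contains the proofs, first for individual and then for common blacklists. Section 4 summarizes the results and lists open problems.

## 2 Preliminaries

We follow the terminology of [6, 18].

### 2.1 CP-nets

There are $n$ voters and $m$ issues with domain $\{0,1\}$. A *candidate* is an element of $\{0,1\}^m$. We name the values so that the briber's preferred candidate is $p=(1,\dots,1)$.

A *CP-net* consists of an acyclic dependency graph on the issues and a table of *cp-statements*. For each issue and each assignment to its parents, one cp-statement names the preferred value of that issue. An issue without parents is *independent*, and the others are *dependent*. We assume that the profile is *$\mathcal O$-legal*: there is an order $\mathcal O$ of the issues in which, for every voter, parents precede their children.

### 2.2 Voting

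The rule $SM$ decides the issues in the order $\mathcal O$. On each issue, a voter follows the cp-statement that matches the earlier decisions. The value 1 is adopted if it gets at least $t=\lfloor n/2\rfloor+1$ votes. Our algorithms work for any threshold and our reduction has odd $n$, so the treatment of ties is immaterial.

Let $b_{ij}$ be the value that voter $i$ prefers on issue $j$ when all parents of $j$ have value 1. We call $b_i=(b_{i1},\dots,b_{im})$ his *ballot*. By induction along $\mathcal O$, candidate $p$ wins if and only if each column of the matrix $(b_{ij})$ has at least $t$ ones. In that case, $b_i$ is the sequence of votes that voter $i$ actually casts. His top candidate is $p$ if and only if $b_i=p$.

### 2.3 Bribery

The briber may flip cp-statements of independent issues (action $IV$), of dependent issues ($DV$), or of both ($IV+DV$). The price of a flip is

- 1 under $C_{\rm flip}$;
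- $k+1-\ell$ under $C_{\rm level}$, if the issue is on level $\ell$ of a given net with $k$ levels, where independent issues have level 1 and any other issue has one more than the highest level of its parents;
- a nonnegative integer given in the input under $C_{\rm any}$.

The prices for voter $i$ are multiplied by a cost factor $Q[i]\in\mathbb N$. Throughout, $A$ is any of the three actions and $C$ is any of these three schemes.

> **$(SM,A,C)$-Blacklist-Bribery**
>
> **Given:** An $\mathcal O$-legal profile of $n$ unweighted voters, the costs, a budget $\beta$, and an explicit list $L_i\subseteq\{0,1\}^m$ for each voter $i$.
>
> **Question:** Can $p$ be made the winner at cost at most $\beta$, so that every voter $i$ either keeps his ballot or ends up with a ballot outside $L_i$?

The blacklist is *common* if all $L_i$ are equal. Negative bribery is the case of the common list $\{p\}$.

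Only the cp-statements that define the ballots matter. Give price $\beta+1$ to each flip that $A$ excludes, and put $F_i=L_i\setminus\{b_i\}$. The price of turning $(b_{ij})$ into a 0/1 matrix $x$ is a constant plus a linear function $c(x)$. It therefore suffices to solve

$$
\min\Big\{c(x)\;:\;x\in\{0,1\}^{n\times m},\quad \sum_i x_{ij}\ge t\ \text{ for all } j,\quad x_i\notin F_i\ \text{ for all } i\Big\}. \tag{1}
$$

We identify 0/1 vectors with sets. The *distance* of two sets is the size of their symmetric difference $\triangle$. Costs are *generic* if distinct sets have distinct costs. Integer costs on elements $e_1,\dots,e_M$ become generic when $c(e_k)$ is replaced by $2^Mc(e_k)+2^{k-1}$, and an optimum for the new costs is optimal for the old ones.

Both of our algorithms call the following form of weighted matching.

**Theorem 1** (Edmonds and Johnson [9]; see [19, Chapter 36]). *A linear function can be minimized in polynomial time over the integer solutions of $l\le x\le u$, $a\le Mx\le b$, if all data are integral and the absolute values in each column of $M$ sum to at most 2.*

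For hardness, we reduce from the following NP-complete problem [14].

> **3-Dimensional Matching**
>
> **Given:** Disjoint sets $U_1,U_2,U_3$ of size $q$ and a set $\mathcal T\subseteq U_1\times U_2\times U_3$.
>
> **Question:** Are there $q$ triples in $\mathcal T$ that cover all elements?

## 3 Computational Complexity of Bribery with Blacklists

Both algorithms start with empty lists and insert the forbidden ballots one at a time, maintaining an optimal solution. The work lies in showing that the optimum changes little in each step.

Let $\mathcal X$ be a family of subsets of a finite set. A *face* of $\mathcal X$ is the set of minimizers of a real linear function on $\mathcal X$. Two distinct members are *adjacent* if they form a face, that is, if they span an edge of the convex hull. We use three standard facts.

- **(F1)** Members that are adjacent in a face of $\mathcal X$ are adjacent in $\mathcal X$. Fixing some coordinates yields a face, unless no member is left.
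- **(F2)** If $X$ is the unique cheapest member containing an element $e$, and $Y$ is the unique cheapest member avoiding $e$, then $X$ and $Y$ are adjacent. To see this, adjust the cost of $e$ until they tie.
- **(F3)** The members of cost below a given bound are connected under adjacency. Indeed, the simplex method leads from each of them to the optimal face, whose graph is connected.

**Lemma 2.** *Let the costs be generic, let $X$ be the cheapest member of $\mathcal X$, and let $T$ be a set of elements. If $Y$ is the cheapest member with $Y\cap T\ne X\cap T$, then $X$ and $Y$ are adjacent.*

*Proof.* Choose $e\in(X\triangle Y)\cap T$. Every member that agrees with $Y$ on $e$ differs from $X$ on $T$, so $Y$ is the cheapest such member. Now apply (F2). ∎

### 3.1 Results for individual blacklists

We first solve a problem on graphs. For a vertex $v$ and an edge set $X$, let $\delta(v)$ be the set of edges at $v$, and let $X_v=X\cap\delta(v)$.

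> **Stable List Factor**
>
> **Given:** A loopless multigraph with integer edge costs. Each vertex $v$ is either a *degree vertex* with a number $d_v$, or a *list vertex* with an explicit stable list $F_v$ of subsets of $\delta(v)$.
>
> **Wanted:** A cheapest *factor*, if there is one. A factor is an edge set $X$ with $|X_v|=d_v$ at all degree vertices and $X_v\notin F_v$ at all list vertices.

**Theorem 3.** *Stable List Factor is solvable in polynomial time.*

The proof has two parts. An insertion changes the degree parities of the optimum at no more than two vertices (Lemma 7), and the optimum can be recovered from its parities (Lemma 8). For degree constraints, the idea of searching over two exceptional vertices is due to Dudycz and Paluch [8]. Shao and Živný [20] use such a search to pass from one exact optimum to the next.

Call a family *short on $T$* if any two adjacent members differ in at most two elements of $T$, and *short* if this holds for the whole ground set. This is the polyhedral view of Δ-matroids and their valuations [5]. The next two lemmas are in the spirit of known results on Δ-matroids and their composition [3]; we prove them in the form we need. A *subcube* is a family obtained from the power set by fixing some coordinates.

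**Lemma 4.** *The following families are short:*

*(a) all subsets of a given size;*

*(b) the complement of a union of subcubes that have pairwise distance at least 2, and in particular the complement of a stable list.*

*Proof.* Let $X\neq Y$ be the only minimizers of $c$.

(a) Take $e\in X\setminus Y$ and $e'\in Y\setminus X$. The sets $X\triangle\{e,e'\}$ and $Y\triangle\{e,e'\}$ have total cost $c(X)+c(Y)$, so both are minimizers. Hence $Y=X\triangle\{e,e'\}$.

(b) Suppose $|X\triangle Y|\ge3$. After a small perturbation within the hyperplane $c(X)=c(Y)$, no element has cost zero. Then $Z=\{e:c(e)<0\}$ is the unique cheapest of all sets. It cannot be in the family, so it lies in one of the subcubes. The set $X$ differs from $Z$ in a coordinate $e$ fixed by this subcube. The set $Z\triangle\{e\}$ has distance 1 from the subcube and thus belongs to the family. It is cheaper than $X$ unless it equals $X$. Hence $|X\triangle Z|=1$, and likewise $|Y\triangle Z|=1$, a contradiction. ∎

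**Lemma 5.** *Give each vertex $v$ of a loopless multigraph a set $O_v$ of private elements and a short family $\mathcal R_v$ on $\delta(v)\cup O_v$. The family of all sets of edges and private elements whose restriction to each $\delta(v)\cup O_v$ lies in $\mathcal R_v$ is short on $\bigcup_vO_v$.*

*Proof.* Cut every edge into two halves. The product of the families $\mathcal R_v$ is short, because its faces are products of faces. We now glue the halves together, one edge at a time. Identifying two coordinates that always agree does not affect adjacency, so it suffices to prove the following.

*If $\mathcal X$ is short on $T$ and $a,b\in T$ are distinct, then $\mathcal X'=\{X\in\mathcal X: a\in X\Leftrightarrow b\in X\}$ is short on $T\setminus\{a,b\}$.*

Let $X\ne Y$ be the only minimizers of $c$ on $\mathcal X'$. If they agree on $a$, they are adjacent in $\mathcal X$ by (F1), and we are done. We are also done if $\mathcal X'=\mathcal X$. So we may assume that $X$ avoids $a$ and $b$, that $Y$ contains both, and that some member of $\mathcal X$ contains $a$ but not $b$.

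Then $X$ is the unique cheapest member avoiding both elements, and $Y$ is the unique cheapest member containing both. Perturb $c$ so that this remains true and there is also a unique cheapest member $Z$ containing $a$ but not $b$.

By (F2), applied in the face of the members avoiding $b$, and by (F1), the sets $X$ and $Z$ are adjacent in $\mathcal X$. They differ in $a$, and hence in at most one further element of $T$. In the same way, using the face of the members containing $a$, the sets $Z$ and $Y$ differ in $b$ and in at most one further element of $T$. The triangle inequality finishes the proof. ∎

The next lemma shows that, for given costs, only one parity class of each list matters. A *parity class* at $v$ consists of all even or of all odd subsets of $\delta(v)$.

**Lemma 6.** *Consider a feasible instance with real costs in which no edge set other than the optimal factors has the optimal cost $\theta$. For each list vertex $v$, there is a parity class $\mathcal C_v$ such that replacing $F_v$ by*

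$$\mathcal C_v\setminus\{X_v: X\text{ is an optimal factor}\}$$

*does not change the set of optimal factors.*

*Proof.* Let $\mathcal X$ consist of the edge sets that satisfy the constraints at all vertices other than $v$. Delete $v$ and regard its edges as private elements of their other endpoints. Lemmas 4 and 5 then show that $\mathcal X$ is short on $\delta(v)$.

Let $B=\{X_v:X\in\mathcal X,\ c(X)<\theta\}$. Since no factor costs less than $\theta$, we have $B\subseteq F_v$. By (F3), any two members of $B$ are joined by a chain in $B$ whose consecutive members have distance at most 2. Distance 1 cannot occur, because $F_v$ is stable. So $B$ is contained in a parity class $\mathcal C_v$.

The new list contains $B$, and hence no factor of cost below $\theta$ arises. The old optimal factors remain feasible, and no other set has cost $\theta$. ∎

We call this replacement *normalizing* $v$. The new list is stable, so the list vertices can be normalized one after another, in any order. Normalization is used only in the analysis, and the length of the new lists does not matter.

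**Lemma 7.** *If $X$ and $Y$ are adjacent in the family of factors, then $|X_v|$ and $|Y_v|$ have different parity for at most two vertices $v$.*

*Proof.* Choose $c$ such that $X$ and $Y$ are the only optimal factors. No three distinct 0/1 vectors are collinear, so after a perturbation within the hyperplane $c(X)=c(Y)$, no third edge set has the same cost. Normalize all list vertices.

Let $W$ be the set of vertices at which the parities differ. All of them are list vertices. For $v\in W$, exactly one of $X_v,Y_v$ lies in $\mathcal C_v$; call it $J_v$. Give $v$ a private element $o_v$, and forbid at $v$ the subcubes

$$\{J,\ J\cup\{o_v\}\}\quad\text{for } J\in F_v,\qquad\text{and}\qquad\{J_v\cup\{o_v\}\}.$$

They have pairwise distance at least 2, since $J_v$ and the members of the normalized list $F_v$ are distinct sets of equal parity. By Lemmas 4 and 5, the extended family is short on $O=\{o_v:v\in W\}$.

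Its members are the sets $Z\cup P$, where $Z$ is a factor and $P\subseteq P_Z:=\{o_v: Z_v\ne J_v\}$. Those with $Z\in\{X,Y\}$ form the face minimizing $c$. Apply (F2) in this face, with the cost function $-|P|$ and any edge of $X\triangle Y$. It follows that $X\cup P_X$ and $Y\cup P_Y$ are adjacent. Since $P_X$ and $P_Y$ partition $O$, we get $|W|\le2$. ∎

Let $\pi$ prescribe a parity for each list vertex. A *$\pi$-set* is an edge set that has these degree parities and satisfies the constraints at the degree vertices. It may violate the lists.

**Lemma 8.** *Let the costs be generic, let $Y$ be the optimal factor, and let $\pi$ be its vector of parities. Let $Z$ be the cheapest $\pi$-set, and suppose that $Z_v\in F_v$ for a list vertex $v$. Then the cheapest $\pi$-set $Z'$ with $Z'_v\notin F_v$ satisfies $Z'_v=Y_v$.*

*Proof.* Normalize all list vertices, taking $v$ last. The set $Y$ is the unique optimum both before and after this last step. Call a list vertex $u$ *loose* if $Y_u\in\mathcal C_u$, and *tight* otherwise.

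For an edge set $H$, put $w(H)=c(Y\triangle H)-c(Y)$. This function is additive. Call $H$ *balanced* if $Y\triangle H$ satisfies the constraints at the degree vertices. The optimality of $Y$ after and before the last step gives the following two statements.

- **(i)** If $H\neq\emptyset$ is balanced, has even degree at all tight vertices, and has odd or zero degree at all loose vertices, then $w(H)>0$.
- **(ii)** The same holds if the condition at $v$ is replaced by $Y_v\triangle H_v\notin F_v$, where $F_v$ is the original list.

Let $H$ be the symmetric difference of $Y$ and a $\pi$-set. At every degree vertex, pair the edges of $H\cap Y$ with those of $H\setminus Y$, and split the vertex into one copy per pair. This turns $H$ into a graph $\Gamma(H)$ in which all degrees are even. A subgraph is balanced whenever it has degree 0 or 2 at every copy.

*Claim. A component $K$ of $\Gamma(H)$ with at least two loose vertices has $w(K)>0$.*

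Cut an Euler tour of $K$ at each visit to a loose vertex. Call a resulting segment *closed* if its ends coincide, and *open* otherwise. Every loose vertex of $K$ is an end of some open segment. Attach all closed segments at that vertex to one such open segment. This partitions $K$ into balanced sets, each of which has odd degree at two loose vertices, degree zero at the other loose vertices, and even degree at the tight vertices. Each has positive weight by (i), which proves the claim.

*Case 1: $v$ is loose.* Let $H=Y\triangle Z'$, and suppose that $H_v\ne\emptyset$. Let $K$ be the component of $\Gamma(H)$ containing $v$. Then $Z'\triangle K$ is a $\pi$-set that agrees with $Y$ at $v$, and it costs $c(Z')-w(K)$. The choice of $Z'$ gives $w(K)<0$. By the claim, $v$ is the only loose vertex of $K$. But $Y_v\triangle K_v=Z'_v\notin F_v$, so (ii) gives $w(K)>0$. This contradiction shows that $Z'_v=Y_v$.

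*Case 2: $v$ is tight.* We show that this case does not occur. Let $H=Y\triangle Z$. Since $Z_v\in F_v$, we have $H_v\ne\emptyset$. Let $K$ be the component of $\Gamma(H)$ containing $v$. For every nonempty subgraph $K'$ of $\Gamma(H)$ with even degrees, $Z\triangle K'$ is a $\pi$-set, and so

$$w(K')<0. \tag{2}$$

In particular $w(K)<0$. By (i) and the claim, $K$ contains exactly one loose vertex $u$. An Euler tour of $K$ contains two edge-disjoint trails between $u$ and $v$. Shorten them to simple paths $P_1$ and $P_2$.

For $k=1,2$, the set $K\setminus P_k$ is balanced. It has odd degree at $u$ and even degree at every tight vertex other than $v$. At $v$, it turns $Y_v$ into a set at distance 1 from $Z_v\in F_v$, and by stability this set is not in $F_v$. So (ii) applies, and

$$0<w(K\setminus P_1)+w(K\setminus P_2)=w(K)+w\big(K\setminus(P_1\cup P_2)\big).$$

Both subgraphs on the right have even degrees, so the right side is negative by (2). This is a contradiction. ∎

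*Proof of Theorem 3.* Make the costs generic. The cheapest $\pi$-set can be computed by Theorem 1, since a parity constraint can be written as $\sum_{e\in\delta(v)}x_e-2y_v=\pi_v$ with a new integer variable $y_v$.

The set $Z'$ of Lemma 8 can be computed as in [2, Proposition 15]. Order $\delta(v)$, and consider the subcubes obtained by fixing a prefix of a member of $F_v$ and giving the next coordinate the opposite value. Keep those that miss $F_v$. They cover the complement of $F_v$, as one sees by taking a longest common prefix with a member of $F_v$. So at most $|\delta(v)|\cdot|F_v|$ calls to Theorem 1 suffice.

For a given $\pi$, we use the following procedure. It fails whenever a requested set does not exist.

1. Compute the cheapest $\pi$-set $Z$. If it is a factor, return it together with the edges selected earlier.
2. Otherwise, choose $v$ with $Z_v\in F_v$ and compute $Z'$.
3. Select the edges of $Z'_v$, reject the other edges at $v$, and delete $v$. Adjust the degrees and parities of its neighbors, and restrict their lists to the members consistent with this decision. Go to step 1.

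Restricted lists are stable, and each round deletes a vertex. The procedure thus takes polynomial time, and it either fails or returns a factor. If $\pi$ is the parity vector of the optimal factor $Y$, then by Lemma 8 every decision agrees with $Y$, and the rest of $Y$ is optimal in the remaining instance. In this case the procedure returns $Y$.

Now start with empty lists, for which Theorem 1 gives the optimum, and insert the forbidden sets one at a time. If an insertion excludes the current optimum $X$, then by Lemma 2 the new optimum, if there is one, is adjacent to $X$ among the old factors. By Lemma 7, its parity vector differs from that of $X$ in at most two positions. We run the procedure on the new instance for each of these quadratically many vectors and keep the cheapest result. If all runs fail, there is no factor. ∎

We now return to bribery.

**Theorem 9.** *$(SM,A,C)$-Blacklist-Bribery is in P if each list $L_i$ is stable or has at most two members.*

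*Proof.* We express (1) as an instance of Stable List Factor. Voter $i$ becomes a list vertex with list $F_i$, and issue $j$ becomes a degree vertex with $d_j=n$. The variable $x_{ij}$ becomes an edge between them, whose cost is its coefficient in $c$. One more list vertex $z$, with the empty list, is joined to every issue by $n-t$ parallel edges of cost 0. The degree constraint at $j$ can then be met exactly when $\sum_i x_{ij}\ge t$.

A list $F_i$ that is not stable consists of two ballots differing in a single issue $j$. In this case the constraint does not depend on $x_{ij}$. We attach that edge to $z$ instead of to voter $i$, whose list then has one member. Theorem 3 applies. ∎

A third ballot per voter makes the problem hard.

**Theorem 10.** *$(SM,A,C)$-Blacklist-Bribery is NP-complete, even if every list has at most three members and all cost factors are 1 or 2.*

*Proof.* Membership in NP is clear. Take an instance of 3-Dimensional Matching with $N$ triples, and let $N_u$ be the number of triples containing the element $u$. There is an issue $0$, which comes first in $\mathcal O$, and one issue for each element. We create $2N+1$ voters, so that $t=N+1$.

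- For each triple $(u_1,u_2,u_3)$, a *triple voter* with cost factor 1 votes 0 on the issues $0,u_1,u_2,u_3$ and 1 on all others. His list contains the three ballots obtained from his own by raising the issues $\{u_1\}$, $\{u_2\}$, or $\{u_1,u_2\}$ to 1.
- There are $N+1$ *fillers* with cost factor 2 and empty lists. All of them vote 1 on issue $0$, and exactly $N_u$ of them vote 1 on issue $u$.

For $IV$ and $IV+DV$, there are no dependencies. For $DV$, each element issue has the single parent $0$, and its preference is reversed when issue $0$ has value 0. For $C_{\rm any}$, all prices are 1. In every case, a flip on an element issue costs exactly the voter's cost factor, and no flip is free. The budget is $3q$.

Issue $0$ has $t$ ones, and each element issue has $t-1$. A successful bribery must therefore raise each element issue exactly once, at a triple voter, and can do nothing else.

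If $q$ triples cover all elements, the briber lets their voters raise all three element issues. This respects the lists. Conversely, in a successful bribery exactly $q$ voters raise an issue from $U_3$. By the lists, only these voters may raise issues from $U_1\cup U_2$. Their $q$ triples thus cover all elements. ∎

### 3.2 Results for common blacklists

The same reduction applies to a long common list.

**Corollary 11.** *$(SM,A,C)$-Blacklist-Bribery is NP-complete for a common blacklist containing $p$, even if all cost factors are 1 or 2.*

*Proof.* In the construction above, let the common list consist of $p$ and all ballots that have a zero on issue $0$ and exactly one or two further zeros. This list has polynomial length and contains all the individual lists. The bribery obtained from a matching still respects it. ∎

Short common lists, in contrast, are tractable whatever their structure.

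**Theorem 12.** *Let $f=|L_1\cup\dots\cup L_n|$. Then $(SM,A,C)$-Blacklist-Bribery can be solved in time $g(f)$ times a fixed polynomial in the input length, where $g$ is a computable function.*

Let $F=\bigcup_iL_i$, and assume $f\ge1$. We first set aside a few issues so that, on the remaining ones, any two forbidden ballots are equal or far apart. Put

$$\kappa(s)=2(4s+1)^s,\qquad r(s)=2f+\kappa(s).$$

Start with $S=\emptyset$. While two ballots in $F$ differ in at least one and at most $2r(|S|)+1$ issues outside $S$, add these issues to $S$. Each round lowers the number of distinct restrictions of $F$ to the issues outside $S$. So there are fewer than $f$ rounds, and the final size $s=|S|$ is bounded by a computable function of $f$. Write $\kappa=\kappa(s)$ and $r=r(s)$.

The *head* of a ballot is its restriction to $S$, and its *tail* is the rest. The tails of the ballots in $F$ are called *centers*. By construction, distinct centers have distance greater than $2r+1$.

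**Lemma 13.** *Let $x$ and $y$ be adjacent feasible solutions of (1), for any lists $F_i\subseteq F$. Then at most $\kappa$ voters have different heads in $x$ and $y$, and the two tails of each voter have distance at most $r$.*

*Proof.* We break the passage from $x$ to $y$ into *changes*. Each differing entry outside $S$ is one *tail change*. If the heads of a voter differ, replacing the whole head is one *head change*. Let $D_i$ be the set of changes of voter $i$. A subset of $D_i$ is *bad* if applying it to $x_i$ gives a ballot in $F_i$. There are at most $f$ bad subsets, and neither $\emptyset$ nor $D_i$ is bad.

*Pairing within rows.* A pair *splits* a set if exactly one of its elements is in the set. We claim that $D_i$ contains at most $f$ disjoint pairs such that every bad set is split by one of them.

Suppose that $|D_i|\le2f$. Since centers are far apart, all bad sets lead to the same center, and hence they contain the same tail changes. So there is at most one bad set, or there are two that differ only in the head change. If there is a bad set, pair an element of the smallest one with an element outside the largest one.

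Suppose that $|D_i|>2f$. If $|D_i|$ is odd, add a dummy element to $D_i$ and to every bad set of odd size. There are now $2h$ elements with $h>f$, and the bad sets are still nonempty and proper. Choose a perfect matching on these elements uniformly at random. A set of odd size is always split. A set of size $2a$ with $0<a<h$ remains unsplit with probability

$$\binom ha\Big/\binom{2h}{2a}\;\le\;1\Big/\binom ha\;\le\;\frac1h .$$

As $f<h$, some matching splits all bad sets. If there is a dummy, all bad sets are even, so each is split by at least two pairs. We can therefore keep, for each bad set, one splitting pair without the dummy. This proves the claim.

*Pairing within columns.* In each column outside $S$, pair changes from 0 to 1 with changes from 1 to 0 until one kind runs out.

The pairs define a graph of maximum degree 2 on the changes, in which head changes have degree at most 1. Call its components *pieces*. Each piece contains at most two changes of degree at most 1.

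For a union $U$ of pieces, let $x^U$ be the result of applying $U$ to $x$. No pair splits $U$, so $x^U$ respects all lists. Its column sums outside $S$ lie between those of $x$ and $y$, because the unpaired changes in a column all have the same direction.

*Counting the pieces.* A piece contains at most two head changes, so its effect on the column sums in $S$ is a vector in $\{-2,\dots,2\}^S$. Let $\eta$ be the sum of these vectors. For every $j\in S$, append $|\eta_j|$ copies of the $j$-th unit vector, with sign opposite to $\eta_j$. The resulting multiset sums to zero. Partition it into minimal nonempty zero-sum parts, choose a part that contains the vector of some piece, and let $U$ be the union of its pieces. Let $\bar U$ be the union of the other pieces.

In each column $j\in S$, the effects of $U$ and of $\bar U$ both lie between $0$ and $\eta_j$. Thus $x^U$ and $x^{\bar U}$ are feasible. Moreover, $x^U+x^{\bar U}=x+y$. Since $x$ and $y$ are adjacent and $x^U\ne x$, it follows that $x^U=y$. Hence the chosen part contains all pieces.

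We bound its size by a standard argument (see, e.g., [10]). The Steinitz lemma [13] states that vectors in $\mathbb R^s$ of norm at most 2 and sum zero can be ordered so that all partial sums have norm at most $2s$. We apply it with the maximum norm. By minimality of the part, its nonempty partial sums are distinct. So there are at most $(4s+1)^s$ pieces, and at most $\kappa$ changes of degree at most 1.

These changes include all head changes, and all changes outside the row pairs. Hence there are at most $\kappa$ head changes, and $|D_i|\le2f+\kappa=r$ for every $i$. ∎

*Proof of Theorem 12.* Make the costs in (1) generic, solve the problem for empty lists by Theorem 1, and insert the at most $nf$ list entries one at a time. Suppose that an insertion excludes the current optimum $x$. By Lemma 2, the new optimum $y$, if there is one, is adjacent to $x$ in the old instance, so Lemma 13 applies. We show how to find $y$. From now on, $F_i$ denotes the new lists.

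*Row constraints.* We replace the list of each voter $i$ by a single constraint on his new ballot.

- If no center is within distance $r$ of the tail of $x_i$, we require the new tail to have distance at most $r$ from the old one.
- Otherwise there is exactly one such center $z_i$, and we require
$$1\le \operatorname{dist}(\text{new tail},z_i)+\alpha_i\le 2r+1 .$$
Here $\alpha_i=0$ if the new head together with the tail $z_i$ forms a ballot in $F_i$, and $\alpha_i=1$ otherwise.

By Lemma 13, $y$ satisfies these constraints. Conversely, a ballot that satisfies its constraint is not in $F_i$. In the first case its tail is not a center. In the second case the only center it can reach is $z_i$, and then $\alpha_i=1$.

*Head changes.* We use color coding [1]. In time $2^{O(\kappa)}n^{O(1)}$, one can construct a family of colorings of the voters with $\kappa$ colors such that every set of at most $\kappa$ voters gets distinct colors in one of them.

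For each coloring, we try all ways to give each color either no label or a label $(\sigma,\sigma')$ consisting of two distinct heads. A label means that exactly one voter of this color changes his head from $\sigma$ to $\sigma'$. All other heads stay as in $x$. The labels determine the column sums in $S$, and we discard the labeling if one of these sums is below $t$.

For each remaining labeling, we set up an integer program. It has a 0/1 variable for every tail entry. It also has a 0/1 variable $u_i$, indicating a head change, for every voter $i$ whose color has a label $(\sigma,\sigma')$ with $\sigma$ equal to his current head. The constraints are the following:

- the variables $u_i$ of each labeled color sum to 1;
- each column outside $S$ has sum at least $t$;
- the row constraints hold.

The distance to a fixed tail is an affine function with coefficients $\pm1$, and $\alpha_i$ is one of $0$, $1$, $u_i$, $1-u_i$. So every variable occurs in at most two constraints, with coefficient $\pm1$. The cost is affine in the variables, and Theorem 1 applies.

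Every solution of one of these programs is feasible for (1), and $y$ is a solution of at least one of them. The cheapest solution found is therefore $y$. Each insertion requires at most $2^{O(\kappa)}(4^s+1)^\kappa n^{O(1)}$ programs, which gives the claimed running time. ∎

Theorem 12 also covers a stronger form of negative bribery that is stated in terms of rankings. Linearize every CP-net along $\mathcal O$, as in [6, 18]: the rank of a candidate, counted from 0, is the binary number that has a 1 for each issue on which the candidate takes the less preferred value, given its values on the parents.

**Corollary 14.** *Suppose that $p$ may not enter the top $k$ candidates of any voter who did not already rank it there. With this restriction, bribery for $SM$ with unweighted voters, action $A$, and cost scheme $C$ is fixed-parameter tractable in $k$.*

*Proof.* The rank of $p$ for voter $i$ has the binary digits $1-b_{ij}$. So $p$ is among his top $k$ candidates exactly when his ballot is one of $k$ fixed ballots. Give this list to the voters concerned and the empty list to the others, and apply Theorem 12. ∎

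## 4 Results and discussion

Table 1 collects our results.

**Table 1.** Complexity of $(SM,A,C)$-Blacklist-Bribery for unweighted voters, $A\in\{IV,DV,IV+DV\}$, and $C\in\{C_{\rm flip},C_{\rm level},C_{\rm any}\}$. Tractability holds for arbitrary cost factors, and hardness for cost factors in $\{1,2\}$. The previously known cases are empty lists [18] and the common list $\{p\}$ [6].

| Lists | Common | Individual |
|---|---|---|
| at most 2 ballots | P (Thm. 9) | P (Thm. 9) |
| at most $f$ ballots, $f\ge3$ fixed | P, and FPT in $f$ (Thm. 12) | NP-c (Thm. 10) |
| any length | NP-c (Cor. 11) | NP-c (Thm. 10) |
| any length, stable | P (Thm. 9) | P (Thm. 9) |

The tractability found by Dorn and Krüger thus extends well beyond a single forbidden ballot. Hardness needs two things at once: an unbounded total number of distinct forbidden ballots, and lists containing ballots that differ in a single issue. When both are allowed, three ballots per voter suffice.

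Several questions remain open. Lemmas 4 and 5 hold for lists that are unions of subcubes at pairwise distance at least 2, but our parity argument needs stable lists. We do not know whether the larger class is tractable. Our bound on the function $g$ in Theorem 12 is a tower of exponentials, and a much smaller bound may be possible. The reduction in Theorem 10 uses two cost factors, which leaves open the case of $C_{\rm flip}$ with action $IV+DV$ and equal cost factors. Finally, we have not treated the rank-based cost scheme $C_{\rm dist}$, for which bribery under $SM$ was left open in [6] even without blacklists.
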